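# Debiasing as Analytic Continuation: A Bernstein Theorem for Learning with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson extrapolation can remove all the bias that missing covariates cause in a stochastic gradient, but the resulting variance may be exponential in the dimension $d$. We determine for which losses this cost can be avoided, and what rate is achievable when it cannot. For each missingness rate $p$ and each $\theta\in(0,1]$, a one-coordinate variational problem defines a convex body $K_\theta$ in complex space, the same for all losses. Consider a loss that depends on bounded covariates through finitely many linear scores, with weights of $\ell_1$ norm at most $B$. If its gradient continues holomorphically past $BK_\theta$, a coordinatewise Richardson correction gives one-pass SGD a squared error $O(d\,n^{-\theta})$ on strongly convex risks. Conversely, under mild nondegeneracy conditions, if any estimator has error $e^{o(d)}n^{-\theta}$, then the gradient continues holomorphically to the interior of $BK_\theta$. This identifies the minimax exponent for all but countably many $B$. In particular, polynomial sample complexity requires an analytic loss, and the parametric rate survives every missingness rate exactly when the loss is entire. The same bodies govern the bias–variance trade-off of gradient estimators for nonconvex models, including neural networks.

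## 1 Introduction

If each of $d$ covariates is missing independently with probability $p$, a record is complete with probability $(1-p)^d$. In fixed dimension, discarding incomplete records costs only a constant factor. The main difficulty is therefore to remove the bias when complete records essentially never occur.

**Framework.** We adopt the goal of Genans and Scornet [6], which is to minimize the complete-data risk from incomplete training data. The covariate law is unknown, and the model need not be well specified. We fix $p$ and ask for guarantees that are polynomial in $d$.

**Related work: SGD with missing data.** For least squares, the gradient can be corrected in closed form [10, 18]. Genans and Scornet treat general losses by hiding additional entries and extrapolating in the missingness rate. Their $k$-step estimator has bias $O(p^{k+1})$, with constants depending on $d$, and is exact for $k=d$. They note that the variance compounds with $k$, and leave open how much of this is necessary.

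Better guarantees are known for particular problems. Goel, Kane and Klivans [7] observed that an exponential loss factorizes and can be corrected one coordinate at a time. Ray Choudhury, Verchand, Samworth and Pananjady [15] use this factorization to obtain parametric rates for well-specified logistic regression, where the estimating equation can be changed without changing the target. Kou, Wang and Meka [9] determine the sample complexity of margin halfspaces under erasures. Bullins, Hazan and Koren [3] prove impossibility results for specific losses when the number of observed features is capped. None of these works classifies losses.

**Related work: analytic methods.** Stefanski [19] showed that exact correction of Gaussian measurement error requires an entire function. Analytic losses can be learned from several independent noisy copies of each record [5]. Complex analysis is central to lossy population recovery [11, 12], and duality between linear estimators and two-point lower bounds is developed in [12, 13]. The form of our result follows Bernstein's theorem [2], which reads the rate of polynomial approximation of a function from the largest ellipse to which it continues.

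**Contributions.** We prove a theorem of this kind for missing data.

*A universal region.* We construct the convex bodies $K_\theta$ that replace Bernstein's ellipses (Section 3).

*Coordinatewise Richardson-SGD.* Continuation past $BK_\theta$ yields gradient estimators whose bias and variance per coordinate do not depend on $d$ (Section 4).

*A converse for arbitrary losses.* The rate $e^{o(d)}n^{-\theta}$ forces continuation to the whole interior of $BK_\theta$ (Section 5). This is the main result. It assumes neither analyticity nor any description of the singularities.

*Consequences.* We treat Poisson, Huber, multinomial and Gamma regression, as well as neural networks (Section 6). We also show that analyticity suffices for polynomial rates under dependent, non-monotone MAR mechanisms.

## 2 Setting

**Notation.** Fix $p\in(0,1)$, $q=1-p$, $B>0$ and an integer $r\ge1$. On $\mathbb C^r$, $|\cdot|$ is the Euclidean norm and $\lambda\cdot u=\sum_i\lambda_iu_i$. The closed unit ball of $\mathbb R^r$ is $D$. A compact convex set $Q\subset\mathbb C^r$ has support function $h_Q(\lambda)=\max_{\zeta\in Q}\Re(\lambda\cdot\zeta)$. Constants $C$ may depend on the loss and on $p,B,r,\theta$, but never on $d$, $n$ or the data law.

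**Supervised learning.** Let $X\in[-1,1]^d$ and $Y\in\mathcal Y$. The parameter $w=(w_1,\dots,w_d)$ has blocks $w_j\in\mathbb R^r$ and lies in
$$\mathcal W=\Big\{w:\sum_j|w_j|\le B\Big\},\qquad \|w\|^2=\sum_j|w_j|^2 .$$
The loss is $\varphi_y(w^\top x)$, where $w^\top x=\sum_jx_jw_j\in BD$. We assume that $f_y=\nabla\varphi_y$ is continuous on $BD$, and measurable and uniformly bounded in $y$. The gradient has blocks
$$g_j(w;x,y)=x_jf_y(w^\top x).$$
This covers generalized linear models, multiclass models, and networks with $r$ first-layer units. The risk is $L(w)=\mathbb E\varphi_Y(w^\top X)$, with minimizer $w^\star$ over $\mathcal W$.

**Missingness mechanism.** The response is observed, and $X_j$ is hidden when $M_j=1$. Except in Section 5.4, the $M_j$ are i.i.d. Bernoulli$(p)$ and independent of the data.

The upper bounds also cover the independent heterogeneous MCAR and scalable MAR mechanisms of [6], with known missingness probabilities $\lambda_j\le p$. Hiding each observed entry with probability $(p-\lambda_j)/(1-\lambda_j)$ reduces them to our case.

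**Continuation.** Let $Q\supset BD$ be compact and convex.

- The loss *extends past* $Q$ if the $f_y$ agree on $BD$ with holomorphic functions on a common neighborhood of $Q$, bounded uniformly in $y$.
- When $0\in\operatorname{int}Q$, the loss *extends inside* $Q$ if the $f_y$ agree on $\{u\in\mathbb R^r:|u|<B\}$ with holomorphic functions on $\operatorname{int}Q$, locally bounded uniformly in $y$.

## 3 One-coordinate structure of the missingness cost

Suppose that we want to estimate $F(x)$, for a continuous $F:[-1,1]\to\mathbb C$, from one possibly missing entry. Substitute a constant $c\in\mathbb C$ for $F(x)$ when the entry is missing. One Richardson step between the rates $p$ and $1$ then gives the unbiased estimator
$$\hat F=c+\frac{1-M}{q}\,\big(F(x)-c\big).\tag{1}$$
Its second moment is $|F(x)|^2+\frac pq|F(x)-c|^2$. We therefore define
$$\|F\|_{[0]}=\max_x|F(x)|,\qquad \|F\|_{[1]}^2=\min_{c\in\mathbb C}\max_x\Big\{|F(x)|^2+\frac pq|F(x)-c|^2\Big\}.\tag{2}$$
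The first norm is the bias incurred by ignoring $F$. The second is the cost of estimating it exactly. From now on, $\hat F$ uses the unique minimizing $c$.

Intermediate costs come from Calderón's complex interpolation [4]. A *family* is a bounded continuous map $z\mapsto F_z$ on the strip $0\le\Re z\le1$ that is holomorphic inside. Its *size* is
$$\max_{l\in\{0,1\}}\ \sup_{\Re z=l}\|F_z\|_{[l]}.$$
For $0<\theta<1$, let $\|F\|_{[\theta]}$ be the infimum of the sizes of families with $F_\theta=F$. Writing $e_a(x)=e^{ax}$, set
$$H_\theta(a)=\sup_{t>0}\frac1t\log\|e_{ta}\|_{[\theta]},\qquad a\in\mathbb C .\tag{3}$$
The supremum over $t$ selects the least favorable way to spread a fixed total weight over many coordinates.

**Proposition 1 (The region).** *Let $0<\theta\le1$.*

*(a) $H_\theta$ is the support function of a compact convex set $\Omega_\theta\subset\mathbb C$ that is symmetric about both axes. Moreover,*
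$$|\Re a|\le H_\theta(a)\le(1-\theta)|\Re a|+\theta|a|/q.$$

*(b) Its half-height satisfies $H_1(i)=\kappa$ and $\theta\underline\kappa\le H_\theta(i)\le\theta\kappa$, where*
$$\kappa=\max_{0<t\le\pi/2}\frac{\log(1+\frac pq\sin^2t)}{2t},\qquad \underline\kappa=\max_{0<t\le\pi/2}\frac{-\log(1-p\sin^2t)}{2t}.$$

*(c) Its half-width $H_\theta(1)$ equals $1$ if and only if $\theta\le q/p$.*

*(d) As $p\to1$, $\Omega_1$ eventually contains any given compact set.*

For $r$ scores, define
$$K_\theta=\operatorname{conv}\{\zeta v:\zeta\in\Omega_\theta,\ v\in D\},\qquad h(\lambda):=h_{K_\theta}(\lambda)=\max_{v\in\mathbb R^r,\,|v|=1}H_\theta(\lambda\cdot v).$$
For $r=1$, $K_\theta=\Omega_\theta$. In general, $K_\theta$ contains $D$, has $0$ as an interior point, and shrinks to $D$ as $\theta\to0$.

## 4 Coordinatewise Richardson-SGD

**From the loss to products.** Under independent masks, a product of estimators (1) is unbiased for the corresponding product of functions. This is the device of [7], where $c=1$. To use it for a general loss, we write the gradient as an average of exponentials. The next lemma is a sampling form of the classical Cauchy–Leray formula.

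**Lemma 2 (Exponential representation).** *Let $U$ be an open neighborhood of a compact convex set $Q\subset\mathbb C^r$. There are $\gamma,C>0$ and a random triple $(Z,\Lambda,A)\in U\times\mathbb C^r\times\mathbb C$ such that*
$$|A|\le Ce^{-h_Q(\Lambda)-2\gamma|\Lambda|},\qquad G(u)=\mathbb E\big[A\,G(Z)\,e^{\Lambda\cdot u}\big]$$
*for every bounded holomorphic $G$ on $U$ and every $u$ within distance $\gamma$ of $Q$.*

**The corrected gradient.** Suppose that the loss extends past $BK_\theta$, and apply the lemma with $Q=BK_\theta$. If $\theta<1$, fix for each $a\in\mathbb C$ a family $F^a$ with $F^a_\theta=e_a$ and size at most $\exp(H_\theta(a)+\gamma|a|/B)$. A parameter $\tau\ge1$ trades bias for variance.

At the current iterate $w$, with a fresh observation:

1. *Frequency.* Draw $(Z,\Lambda,A)$ and set $a_j=\Lambda\cdot w_j$.
2. *Factors.* If $\theta=1$, set $F_j=e_{a_j}$ and $\omega=1$. Otherwise draw $z$ from the harmonic measure of the strip at $\theta$, conditioned on $\Re z=1$. Then set $F_j=F_z^{a_j}$ and $\omega=\theta\tau^{z-\theta}$.
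3. *Richardson steps.* Form each $\hat F_j$ by (1).
4. *Gradient estimate.* Set
$$\hat g_j=\Re\Big[\omega A\,f_Y(Z)\;\frac{1-M_j}{q}X_jF_j(X_j)\prod_{l\ne j}\hat F_l\Big].\tag{4}$$
5. *Update.* Project $w-\eta_k\hat g$ onto $\mathcal W$.

With prefix and suffix products, (4) takes $O(d)$ one-coordinate evaluations. The method of [6] scales all missingness rates together, whereas this one extrapolates in each rate separately.

## 5 Theory of debiasing

### 5.1 The optimal bias–variance trade-off

Call the loss *$\theta$-debiasable with constants $(C_d)$* if the following holds. For all $d$, $w\in\mathcal W$ and $\tau\ge1$, some randomized function $\hat g$ of one incomplete observation satisfies, for all $x,y,j$,
$$\big|\mathbb E[\hat g_j\mid x,y]-g_j(w;x,y)\big|\le C_d\tau^{-\theta},\qquad \mathbb E\big[|\hat g_j|^2\mid x,y\big]\le C_d^2\tau^{2-2\theta}.\tag{5}$$

**Theorem 3 (Gradient debiasing).** *Let $0<\theta\le1$.*

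*(i) If the loss extends past $BK_\theta$, then (4) satisfies (5) with $C_d=C$. For $\theta=1$ it is exactly unbiased.*

*(ii) If the loss is $\theta$-debiasable with $C_d=e^{o(d)}$, then it extends inside $BK_\theta$.*

No convexity is required. Part (ii) covers every imputation rule and every extrapolation scheme. If the loss does not extend inside $BK_1$, no exactly unbiased gradient has subexponential worst-case variance. This includes the $d$-step estimator of [6].

### 5.2 One-pass SGD and the converse for all estimators

A learner could avoid gradients or use a surrogate loss. To show that this cannot improve the exponent, we consider convex losses.

**Assumption C.**

- (C1) Each $\varphi_y$ is convex, and $f_y$ is $\beta$-Lipschitz on $BD$.
- (C2) For some probability measure $\rho_0$ on $\mathcal Y$, the function $\int\varphi_y\,\rho_0(dy)$ is strongly convex on $BD$.
- (C3) For some $c_0>0$, $\operatorname{conv}\{f_y(u):y\in\mathcal Y\}\supset c_0D$ for all $u\in BD$.

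The last condition says that responses can pull the score in any direction. Let
$$\mathfrak R_{n,d}=\inf_{\hat w}\sup_{P}\ \mathbb E\|\hat w-w^\star\|^2 .$$
The infimum is over all estimators based on $n$ incomplete observations. The supremum is over all data laws for which $L$ is $\alpha$-strongly convex on $\mathcal W$.

**Theorem 4 (Bernstein theorem for missing data).** *Under Assumption C there is $\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0]$ and $\theta\in(0,1]$:*

*(i) If the loss extends past $BK_\theta$, then one pass of the algorithm, with $\tau=\sqrt n$ and $\eta_k=2/(\alpha(k+1))$, gives*
$$\mathbb E\|\hat w-w^\star\|^2\le C\alpha^{-2}\,d\,n^{-\theta}.$$

*(ii) If $\mathfrak R_{n,d}\le C_d\,n^{-\theta}$ for all $n,d$, with $C_d=e^{o(d)}$, then the loss extends inside $BK_\theta$.*

Part (i) uses only the strong convexity of $L$ and holds for every $\alpha>0$.

The two converses share one proof. A good estimator bounds certain high-order differences of $f_y$ (Appendix C). These bounds imply analyticity on a small polydisc of fixed radius. A spectral-radius argument then carries that same radius to every interior point of the region reached so far, so the continuation cannot stop early (Appendix D).

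### 5.3 The minimax exponent

Let $\theta^\star(B)$ be the supremum of those $\theta\le1$ for which $\mathfrak R_{n,d}\le\operatorname{poly}(d)\,n^{-\theta}$. We take $\alpha\le\alpha_0$ and $\sup\varnothing=0$.

**Corollary 5.** *Suppose that Assumption C holds for each $B$ in an interval.*

*(a) For all but countably many such $B$,*
$$\theta^\star(B)=\sup\{\theta\in(0,1]:\text{the loss extends past }BK_\theta\}.$$

*(b) If the loss extends past $BD$, then $\theta^\star(B)>0$. If some $f_y$ is not real analytic on $\{|u|<B\}$, then $\theta^\star(B)=0$.*

*(c) For fixed $B$, the rate $\operatorname{poly}(d)/n$ is attainable at every $p<1$ if and only if the $f_y$ are restrictions of entire functions that are locally bounded uniformly in $y$.*

*Proof.* Let $\theta_-(B)$ be the supremum in (a). A loss that extends inside $BK_\theta$ extends past $B'K_\theta$ for every $B'<B$. Theorem 4 therefore gives $\theta_-(B)\le\theta^\star(B)\le\theta_-(B')$. This proves (a) at every continuity point of the monotone function $\theta_-$. Parts (b) and (c) follow from Theorem 4 and Proposition 1(a), (d). ∎

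### 5.4 Dependent masks and general MAR

Analyticity remains sufficient without independent masks or always-observed drivers. Let $\Pi(S)$ be the probability, given $(x,y)$, that $S$ is the set of missing entries. The mechanism is MAR [16] if $\Pi(S)$ depends only on $y$ and $(x_j)_{j\notin S}$.

**Proposition 6.** *Consider any known MAR mechanism with $\mathbb P(M_j=1\mid M_{-j},x,y)\le p$ for all $j$. If the loss extends past $BD$, then (5) with $C_d=C$, and the rate in Theorem 4(i), are attainable for some $\theta>0$. This $\theta$ depends only on the loss, $B$ and $p$. If the loss extends past the complex ball of radius $B/q$, one can take $\theta=1$.*

## 6 Examples

Responses are bounded throughout, with a range wide enough for (C3) in the convex examples.

**Least squares and Poisson regression.** These losses are entire, so the rate is $O(d/n)$ for all $p$ and $B$.

**Huber regression.** Take threshold $1$ and responses in $[-B-1,B+1]$. Some $f_y$ has a kink in $(-B,B)$, so $\theta^\star=0$ for every $p>0$. No method has sample complexity polynomial in the dimension and the inverse accuracy. Smoothing the kink to a $C^\infty$ but non-analytic function does not help.

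**Multinomial regression.** With $r+1$ classes, the singular set is $\{1+\sum_ie^{u_i}=0\}$. The exponent is determined by when $BK_\theta$ reaches this set. If $\sqrt2B\kappa<\pi$, then on $BK_1$ the arguments of the $r+1$ terms lie in an interval of length less than $\pi$. Their sum cannot vanish, so the rate is $O(d/n)$.

For two classes, the nearest poles are $\pm i\pi$, and Proposition 1(b) gives
$$\min\{1,\pi/(B\kappa)\}\le\theta^\star\le\pi/(B\underline\kappa).$$
The parametric rate fails for $B>\pi/\kappa$, which is about $38$ at $p=0.2$. This is consistent with [15], because we do not assume a well-specified model.

**Gamma regression.** Let $\varphi_y(u)=y(b_0+u)-\log(b_0+u)$ with an offset $b_0>B$. The only singularity is the real pole $-b_0$. By Proposition 1(c), the rate is $O(d/n)$ for all $B<b_0$ when $p\le1/2$, and in general
$$\lim_{B\uparrow b_0}\theta^\star(B)=\min\Big\{1,\frac{1-p}p\Big\}.$$
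This equals the exponent of lossy population recovery [12].

**Neural networks.** Absorb the deeper layers into $\varphi_y$. With squared loss and an entire activation such as GELU, Theorem 3 gives exactly unbiased first-layer gradients at every $p$. Their variance per coordinate does not depend on the input dimension. If the first-layer gradient is continuous but not analytic in the open score ball, no trade-off of the form (5) holds with subexponential constants.

## 7 Conclusion

For losses of finitely many linear scores, the location of the complex singularities determines the cost of independently missing covariates. Coordinatewise Richardson extrapolation attains the optimal exponent in one pass.

The theorem does not decide what happens when a singularity lies exactly on the boundary of $BK_\theta$. For $\theta<1$, the families $F^a$ solve a one-coordinate variational problem for which we have no general closed form. The exact regions for Euclidean constraints and for general MAR mechanisms also remain open.

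## References

[1] J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.

[2] S. Bernstein. Sur l'ordre de la meilleure approximation des fonctions continues par des polynômes de degré donné. *Mém. Acad. Roy. Belg.*, 1912.

[3] B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. *NeurIPS*, 2016.

[4] A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Math.*, 1964.

[5] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data. *IEEE Trans. Inf. Theory*, 2011.

[6] F. Genans and E. Scornet. Increasing missingness to reduce bias: Richardson-SGD with missing data. arXiv:2605.19641.

[7] S. Goel, D. Kane and A. Klivans. Learning Ising models with independent failures. *COLT*, 2019.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[9] Y. Kou, Y. Wang and R. Meka. Learning with erasures. arXiv:2612.39885.

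[10] P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data. *Ann. Statist.*, 2012.

[11] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[12] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[13] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

[14] R. M. Range. *Holomorphic Functions and Integral Representations in Several Complex Variables*. Springer, 1986.

[15] J. Ray Choudhury, K. A. Verchand, R. J. Samworth and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

[16] D. B. Rubin. Inference and missing data. *Biometrika*, 1976.

[17] W. Rudin. *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

[18] A. Sportisse, C. Boyer, A. Dieuleveut and J. Josse. Debiasing averaged stochastic gradient descent to handle missing values. *NeurIPS*, 2020.

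[19] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement-error models. *Comm. Statist. Theory Methods*, 1989.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Duality and the region

### A.1 Dual norms

Definition (2) is equivalent to
$$\|F\|_{[1]}^2=\min\{p|c|^2+q\|G\|_{[0]}^2:F=pc+qG\}.$$
In particular, $\|F\|_{[0]}\le\|F\|_{[1]}\le q^{-1/2}\|F\|_{[0]}$. The maximum principle and the families $t^{z-\theta}F$, for $t>0$, give
$$\|F\|_{[0]}\le\|F\|_{[\theta]}\le\|F\|_{[0]}^{1-\theta}\|F\|_{[1]}^\theta.\tag{6}$$

Let $\mu$ be a finitely supported complex measure on $[-1,1]$, with total variation $\|\mu\|$. By Cauchy–Schwarz, its dual norms are
$$\|\mu\|_{[0]}^*=\|\mu\|,\qquad \|\mu\|^*_{[1]}=\big(q\|\mu\|^2+p|\mu(\mathbf 1)|^2\big)^{1/2}.$$

For $\theta=1$, call $\mu$ a *test* if $\|\mu\|^*_{[1]}\le1$. For $\theta<1$, call $\mu$ a test if $\mu=\mu_\theta$ for a family of measures on a fixed finite set with $\|\mu_z\|^*_{[l]}\le1$ on $\Re z=l$, for $l=0,1$.

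Every $\mu$ with $\|\mu\|\le1$ is a test. The family $t^{-z}\mu$ also shows that
$$\|\mu\|\le1\ \text{ and }\ \|\mu\|^*_{[1]}\le t\quad\Longrightarrow\quad t^{-\theta}\mu\text{ is a test.}\tag{7}$$

**Lemma A.1.** $\|F\|_{[\theta]}=\sup\{|\mu(F)|:\mu\text{ a test}\}$.

*Proof.* Define the same norms for functions on a finite grid containing $\pm1$. There the claim is ordinary duality if $\theta=1$. If $\theta<1$, it is Calderón's theorem that, in finite dimension, $[E_0,E_1]_\theta^*=[E_0^*,E_1^*]_\theta$ isometrically [1, §4.5].

Restriction to the grid and piecewise linear extension both preserve constants and contract the supremum norm. They therefore contract both norms in (2), and hence $\|\cdot\|_{[\theta]}$. As the grid is refined, the interpolants converge uniformly to $F$. All the norms are equivalent, so the grid norms of $F$ converge to $\|F\|_{[\theta]}$. ∎

### A.2 Proof of Proposition 1

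**(a)** Taking $c=1$ gives $\|e_a\|_{[1]}\le1+(e^{|a|}-1)/q\le e^{|a|/q}$. With (6), this proves the two bounds. The function $H_\theta$ is positively homogeneous, and it is invariant under $a\mapsto-a$ and $a\mapsto\bar a$.

It remains to prove subadditivity for $a,b$ linearly independent over $\mathbb R$. We use the classical argument for indicator functions of entire functions. Choose $\zeta$ with $\Re(a\zeta)=H_\theta(a)$ and $\Re(b\zeta)=H_\theta(b)$. For any test $\mu$, the function $\mu(e_z)e^{-z\zeta}$ is entire of exponential type and bounded by $1$ on the rays through $a$ and $b$. By Phragmén–Lindelöf, it is bounded by $1$ between them. Lemma A.1 gives $H_\theta(a+b)\le\Re((a+b)\zeta)=H_\theta(a)+H_\theta(b)$.

**(b)** The smallest disc containing the arc $\{e^{itx}:|x|\le1\}$ has radius $\sin\min(t,\pi/2)$. Hence $H_1(i)=\kappa$, and (6) gives the upper bound.

For the lower bound, take $\mu=\frac12(e^{-it}\delta_1+e^{it}\delta_{-1})$. Then $\mu(e_{it})=\|\mu\|=1$ and $\|\mu\|_{[1]}^*=(1-p\sin^2t)^{1/2}$. Apply (7) and Lemma A.1.

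**(c)** We must decide whether $F=e^{t(x-1)}$ has $\|F\|_{[\theta]}\le1$ for all $t>0$. For a complex number $V\ne1$,
$$|V|\le1\iff\Re\frac1{1-V}\ge\frac12,\qquad |V-p|\le q\iff\Re\frac1{1-V}\ge\frac12+\frac p{2q}.$$
If $\theta\le q/p$, set
$$F_z=1-\frac{1-F}{1+\frac p{2q}(z-\theta)(1-F)}.$$
Since $0<F\le1$, this is a family with $|F_z|\le1$ on $\Re z=0$ and $|F_z-p|\le q$ on $\Re z=1$. Taking $c=1$ shows that its size is at most $1$.

Conversely, suppose that $\|F\|_{[\theta]}\le1$ and $\theta<1$. Evaluate nearly optimal families at $x=1$ and $x=-1$, and take weak-* limits $U,V$ in $H^\infty$ of the strip. The closed convex boundary constraints persist almost everywhere.

Since $|U|\le1$ and $U(\theta)=1$, we have $U\equiv1$. On $\Re z=1$, formula (2) then forces $c=1$, and so $|V-p|\le q$. The positive harmonic function $\Re\frac1{1-V}-\frac12$ dominates the Poisson integral of its boundary values. At $z=\theta$ this gives
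$$\frac1{1-e^{-2t}}\ge\frac12+\frac{\theta p}{2q}.$$
For $\theta=1$, the same inequality follows directly from (2). Letting $t\to\infty$ gives $\theta\le q/p$.

**(d)** The test $(\delta_1-\delta_{-1})/(2\sqrt q)$ gives $\|e_a\|_{[1]}\ge|\sinh a|/\sqrt q$. Thus $H_1(1)$ and $H_1(i)$ tend to infinity. By symmetry and convexity, $\Omega_1$ contains $\pm H_1(1)$ and $\pm iH_1(i)$. ∎

## Appendix B. Proofs for coordinatewise Richardson-SGD

### B.1 Proof of Lemma 2

Choose $\gamma>0$ and a bounded convex domain $O$ with smooth boundary, such that $\bar O\subset U$ and $O$ contains the $3\gamma$-neighborhood of $Q$. The Cauchy–Leray formula [14, Ch. IV, §3] states that
$$G(u)=\int_{\partial O}\frac{G(\zeta)\,\mathfrak m(d\zeta)}{\big(\mathbf n(\zeta)\cdot(\zeta-u)\big)^r},\qquad u\in O .$$
Here $\mathfrak m$ is a finite complex measure independent of $G$, and $\mathbf n(\zeta)$ is the complex conjugate of the outward unit normal. By convexity, $\Re(\mathbf n(\zeta)\cdot\zeta)\ge h_Q(\mathbf n(\zeta))+3\gamma$.

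Let $t$ have the Gamma law with shape $r$ and rate $\gamma$. Then $s^{-r}=\gamma^{-r}\mathbb E e^{\gamma t-ts}$ whenever $\Re s>0$. Draw $Z$ independently from $|\mathfrak m|/\|\mathfrak m\|$, and set
$$\Lambda=t\,\mathbf n(Z),\qquad A=\gamma^{-r}\|\mathfrak m\|\,\frac{d\mathfrak m}{d|\mathfrak m|}(Z)\,e^{\gamma t-\Lambda\cdot Z}.$$
Both claims follow. ∎

### B.2 Proof of Theorem 3(i)

First we check that the families $F^a$ can be chosen measurably. Take $F^0\equiv1$. For $a\ne0$, (3) provides a family whose size is strictly below the required bound. Adding the constant family $e_{a'}-e_a$ gives a valid choice for all $a'$ near $a$. Countably many such neighborhoods cover $\mathbb C\setminus\{0\}$.

We have $\sum_jH_\theta(a_j)\le Bh(\Lambda)$ and $\sum_j|a_j|\le B|\Lambda|$. Lemma 2 therefore gives
$$|A|\prod_j\operatorname{size}(F^{a_j})\le C.\tag{8}$$
For $\theta=1$, read $\|e_{a_j}\|_{[1]}$ in place of the size.

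Given the data and the auxiliary draws, the factors in (4) are independent. Hence $\mathbb E[|\hat g_j|^2\mid x,y]\le C\tau^{2-2\theta}$, and
$$\mathbb E[\hat g_j\mid x,y]=x_j\,\Re\,\mathbb E\Big[\omega Af_y(Z)\prod_lF_l(x_l)\Big].$$
For $\theta=1$, this equals $g_j$ by Lemma 2.

For $\theta<1$, apply the Poisson formula of the strip to $z\mapsto\tau^{z-\theta}\prod_lF^{a_l}_z(x_l)$. Its value at $\theta$ is $e^{\Lambda\cdot w^\top x}$. The line $\Re z=1$ has harmonic measure $\theta$ and contributes exactly the term sampled by the algorithm. The omitted line $\Re z=0$ contributes at most $\tau^{-\theta}\prod_l\operatorname{size}(F^{a_l})$. By (8), the bias is at most $C\tau^{-\theta}$. ∎

### B.3 Proof of Theorem 4(i)

With $\tau=\sqrt n$, the full gradient has squared bias at most $b^2=Cd\,n^{-\theta}$ and second moment at most $nb^2$. Let $\delta_k$ be the mean squared error of iterate $k$. Strong convexity gives $\langle\nabla L(w),w-w^\star\rangle\ge\alpha\|w-w^\star\|^2$. By nonexpansiveness of the projection and Young's inequality,
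$$\delta_{k+1}\le(1-\alpha\eta_k)\delta_k+\eta_kb^2/\alpha+\eta_k^2nb^2 .$$
Multiply by $k(k+1)$ and sum over $1\le k\le n$. The sum telescopes to $\delta_{n+1}\le5b^2/\alpha^2$. ∎

## Appendix C. From estimation to difference bounds

Assume the hypothesis of Theorem 3(ii) or of Theorem 4(ii). Let $\mathcal F$ be the set of all scalar components of all the $f_y$, and let $F_*=\sup_{y,u}|f_y(u)|$.

For a finitely supported complex measure $\nu$ on $[-1,1]^k$, let $\nu^{\rm obs}$ be its image under random masking. For a finitely supported probability measure $P$, set
$$I(\nu,P)=\sum\frac{|\nu^{\rm obs}|^2}{P^{\rm obs}},$$
where the sum is over incomplete observations and $0/0=0$. This quantity is jointly convex and is multiplicative over products. In one coordinate,
$$I\big(\mu,|\mu|/\|\mu\|\big)=\big(\|\mu\|^*_{[1]}\big)^2.\tag{9}$$

### C.1 A two-point inequality

**Lemma C.1.** *For each $b<B$ there is a sequence $A_k=e^{o(k)}$ such that*
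$$\Big|\int f\Big(\sum_{j\le k}x_jv_j\Big)\,\nu(dx)\Big|\le A_k\chi^\theta$$
*whenever $f\in\mathcal F$, $v_j\in\mathbb R^r$, $\sum_j|v_j|\le b$, $0<\chi\le1$, $|\nu|\le P$ and $I(\nu,P)\le\chi^2$.*

*Proof.* By treating real and imaginary parts separately, we may assume that $\nu$ is real. Let $d=k+1$ and $w^0=(v_1,\dots,v_k,0)$. Fix $y$, and write
$$u(x)=\sum_{j\le k}x_jv_j,\qquad \Gamma=\int f_y(u(x))\,\nu(dx).$$

*Under the hypothesis of Theorem 3(ii).* With $x_d=1$, the block $\hat g_d$ estimates $f_y(u(x))$. Average it over $M_d$ and its internal randomness, then integrate against $\nu^{\rm obs}$. Cauchy–Schwarz and (5) give
$$|\Gamma|\le C_d\tau^{-\theta}+\chi C_d\tau^{1-\theta}.$$
Take $\tau=1/\chi$.

*Under the hypothesis of Theorem 4(ii).* Let $Q_\pm$ have $Y=y$ and covariate law $\frac12(P\pm x_d\nu)$, with $x_d\in\{-1,1\}$. At $w^0$, their risk gradients share the first $k$ blocks $G_j$, which satisfy $|G_j|\le F_*$. Their last blocks are $\pm\Gamma$.

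We add a common component that cancels the $G_j$. Set $\eta_0=\min\{\frac12,\frac{c_0}{6F_*}\}$ and $\eta=\eta_0/d$. Under $Q_0$, let $X$ be uniform on $\{-1,1\}^d$, and let $Y$ have conditional law $\eta_0\rho_0+(1-\eta_0)\rho_X$. Choose $\rho_X$ so that
$$\mathbb E[f_Y(u(X))\mid X]=-\frac\eta{1-\eta}\sum_{j\le k}G_jX_j .$$
The required mean under $\rho_X$ has norm at most $6\eta_0F_*\le c_0$, so (C3) allows this choice.

Let $P_\pm=(1-\eta)Q_0+\eta Q_\pm$, with risks $L_\pm$ and minimizers $w^\pm$. If $m_0$ is the modulus in (C2), both risks are $\alpha_0$-strongly convex with $\alpha_0=\eta_0m_0/2$. Moreover,
$$\nabla L_\pm(w^0)=(0,\dots,0,\pm\eta\Gamma).$$

Let $t=\min\{1/\beta,(B-b)/F_*\}$. Moving the last block of $w^0$ to $\mp t\eta\Gamma$ is feasible and lowers $L_\pm$ by at least $t\eta^2|\Gamma|^2/2$. Convexity gives $L_\pm(w^\pm)\ge L_\pm(w^0)\pm\eta\,\Gamma\cdot w_d^\pm$. Therefore $\mp\Gamma\cdot w_d^\pm\ge t\eta|\Gamma|^2/2$, and
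$$\|w^+-w^-\|\ge t\eta|\Gamma|.$$

Even if $X_d$ is always revealed, the squared Hellinger distance between the two observation laws is at most $2\eta I(\nu,P)\le\chi^2/2$. For $n=\lfloor\chi^{-2}\rfloor$, their $n$-fold products thus have Hellinger affinity at least $3/4$. Le Cam's two-point bound [20, Ch. 2] gives $\|w^+-w^-\|^2\le C\mathfrak R_{n,d}$. Hence $|\Gamma|\le Cd\sqrt{C_d}\,\chi^\theta$, with $C$ now depending on $b$. ∎

### C.2 Products of tests

For a test $\mu$ and $v\in\mathbb R^r$, define
$$(T_{\mu,v}f)(u)=\int f(u+xv)\,\mu(dx).$$
A *word* is a product $T=T_{\mu_1,v_1}\cdots T_{\mu_k,v_k}$. Its *length* is $|T|=k$ and its *cost* is $\sum_j|v_j|$. The identity and the real translations are words.

A word multiplies $e^{\lambda\cdot u}$ by its *symbol* $\hat T(\lambda)=\prod_j\mu_j(e_{\lambda\cdot v_j})$. By Lemma A.1,
$$|\hat T(\lambda)|\le e^{\operatorname{cost}(T)\,h(\lambda)}.\tag{10}$$

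**Lemma C.2.** *For all $b<B$ and $\varepsilon>0$, there is $C_{b,\varepsilon}$ such that*
$$|Tf(0)|\le C_{b,\varepsilon}\,e^{\varepsilon|T|}$$
*for all $f\in\mathcal F$ and all words of cost at most $b$.*

*Proof.* Write $F(x)=f(\sum_jx_jv_j)$ and $\nu=\bigotimes_j\mu_j$, so that $Tf(0)=\nu(F)$.

Suppose that $\theta=1$. If $\|\nu\|\le1$, then $|\nu(F)|\le F_*$. Otherwise, by (9), Lemma C.1 applies to $\nu/\|\nu\|$ with $P=|\nu|/\|\nu\|$ and $\chi=1/\|\nu\|$. It gives $|\nu(F)|\le A_k$.

Suppose that $\theta<1$. Let $\nu_z=\bigotimes_j\mu_{j,z}$ be the product of the defining families. For $s\in\mathbb R$, set
$$\nu^s=\frac1{2\pi}\int e^{s(z-\theta)+(z-\theta)^2}\,\nu_z\;d\Im z .$$
The integral may be taken along any vertical line in the strip, by Cauchy's theorem. The two boundary lines give
$$\|\nu^s\|\le\min\big\{e^{-s\theta},\ e^{s(1-\theta)}q^{-k/2}\big\}.\tag{11}$$
Here we used $|e^{(z-\theta)^2}|/(2\pi)\le e^{-(\Im z)^2}/\sqrt\pi$. Fourier inversion on the line $\Re z=\theta$ gives $\nu=\int\nu^s\,ds$.

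For $l=0,1$, let $P^l$ be the mixture of the probability measures $|\nu_{l+it}|/\|\nu_{l+it}\|$ with weight $e^{-t^2}dt/\sqrt\pi$. Where $\nu_z=0$, use any fixed probability measure on the grid. Then $|\nu^s|\le e^{-s\theta}P^0$. By (9) and convexity, $I(\nu^s,P^1)\le e^{2s(1-\theta)}$.

For $s\le0$, Lemma C.1 therefore applies to $\frac12e^{s\theta}\nu^s$, with $P=\frac12(P^0+P^1)$ and $\chi=e^s$. It gives $|\nu^s(F)|\le2A_k$. Use this bound for
$$-\frac{k\log(1/q)}{2(1-\theta)}\le s\le0,$$
and use (11) elsewhere. Integrating over $s$ yields $|\nu(F)|\le C(1+kA_k)=e^{o(k)}$. ∎

## Appendix D. From difference bounds to analytic continuation

We show that Lemma C.2 forces the loss to extend inside $BK_\theta$. This proves Theorems 3(ii) and 4(ii).

Fix $b<B$. Write $K=K_\theta$ and $\Delta_\delta=\{u\in\mathbb C^r:\max_i|u_i|<\delta\}$. In this appendix, $\alpha$ and $\beta$ are multi-indices. All constants are uniform over $f\in\mathcal F$.

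### D.1 A fixed radius of analyticity

**Lemma D.1.** *There is $\delta>0$ such that, for every $f\in\mathcal F$ and every word $T$ of cost at most $b$, the germ of $Tf$ at $0$ extends holomorphically to $\Delta_\delta$. For every $\varepsilon>0$, the extension is bounded by $C_\varepsilon e^{\varepsilon|T|}$.*

*Proof.* We build Ehrenpreis cutoffs [8, §8.4] out of tests. Let $\mathsf u_\phi=\frac12e^{i\phi x}dx$ on $[-1,1]$, and let $\rho=(1-p/2)^{\theta/2}<1$.

Riemann-sum discretizations of $\mathsf u_\phi$ are tests. If $|\phi|\ge2$, then $|\mathsf u_\phi(\mathbf 1)|\le1/2$, so by (7) fine discretizations remain tests after division by $\rho$. Since $f$ is continuous, Lemma C.2 also holds with these limiting measures as factors.

Choose $\sigma>0$ with $b+3r\sigma<B$. Let $G$ equal $Tf$ on $J=[-3\sigma,3\sigma]^r$ and vanish elsewhere. Write $S=C_\varepsilon e^{\varepsilon|T|}$, allowing $C_\varepsilon$ to increase. Composing $T$ with a translation shows that $|G|\le S$.

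Let $U_0,\dots,U_k$ be independent and uniform on $[-1,1]$. Consider a random vector whose coordinates are independent copies of
$$2\sigma U_0+\frac\sigma k(U_1+\dots+U_k).$$
Let $\chi_k$ be $(4\sigma)^r$ times its density. Then $0\le\chi_k\le\mathbf 1_J$, and $\chi_k=1$ on $[-\sigma,\sigma]^r$.

Up to the factor $(4\sigma)^r$, the integral $\int G\chi_ke^{i\xi\cdot u}du$ is obtained by applying $r(k+1)$ further factors to $Tf$ and evaluating at $0$. These factors have measures $\mathsf u_\phi$ and total cost $3r\sigma$. If $\max_i|\xi_i|\ge2k/\sigma$, at least $k$ of them have $|\phi|\ge2$. It suffices to treat $\varepsilon$ so small that $e^{\varepsilon r}\le\rho^{-1/2}$. Then
$$\Big|\int G\chi_k\,e^{i\xi\cdot u}\,du\Big|\le S\rho^{k/2}\qquad\text{whenever }\max_i|\xi_i|\ge2k/\sigma.\tag{12}$$

Set $\omega=4/\sigma$ and
$$\Phi_k(u)=\prod_{i=1}^r\frac{\sin(2k\omega u_i)}{\pi u_i}\Big(\frac{\sin\omega u_i}{\omega u_i}\Big)^k,\qquad \Psi_k=\Phi_{k+1}-\Phi_k.$$
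The Fourier transform of $\Phi_k$ takes values in $[0,1]$. It equals $1$ on $[-k\omega,k\omega]^r$ and vanishes outside $[-3k\omega,3k\omega]^r$.

Let $\zeta\in\Delta_\delta$ with $\delta\le\sigma/2$, and split $G=G\chi_k+G(1-\chi_k)$. For the first part, use Fourier inversion and (12). On the support of the second part, some coordinate satisfies $\omega|\zeta_i-u_i|\ge2$, and we use $|\sin v/v|\le e^{|\Im v|}\min\{1,1/|v|\}$. Together these give
$$|(\Psi_k*G)(\zeta)|\le CS\,k^r e^{3r\omega(k+1)\delta}\big(\rho^{k/2}+2^{-k}\big).$$

Choose $\delta$ small enough that this is summable in $k$. The choice does not depend on $\varepsilon$. The entire functions $\Phi_k*G$ then converge uniformly on $\Delta_\delta$ to a function bounded by $CS$. They also converge to $G$ in $L^2(\mathbb R^r)$, so the limit extends $Tf$. ∎

### D.2 Complex translations from real words

For $R>0$, let $\mathcal P_R$ be the Banach algebra of power series $a(\xi)=\sum_\alpha a_\alpha\xi^\alpha$ with norm $\|a\|=\sum_\alpha|a_\alpha|R^{|\alpha|}$. Its characters are the evaluations at points of $\bar\Delta_R$.

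**Lemma D.2.** *Let $s>0$ and $\zeta\in\operatorname{int}(sK)$. There is $C_0\ge1$ with the following property. For every $R>0$ there is $L_R\ge1$ such that, for all large integers $N$,*
$$e^{\zeta\cdot\lambda}=\sum_Ia_I(\lambda/N)\,\hat T_I(\lambda)\quad\text{on }\bar\Delta_{RN},\qquad \sum_I\|a_I\|\le(2C_0)^N .$$
*The sum is finite, $a_I\in\mathcal P_R$, and each word $T_I$ has cost at most $s$ and length at most $NL_R$.*

The proof of the theorem will rely on $C_0$ being independent of $R$.

*Proof.* **Step 1: pointwise domination.** For each unit vector $\xi_0\in\mathbb C^r$, we have $\Re(\zeta\cdot\xi_0)<s\,h(\xi_0)$. By (3) and Lemma A.1, there are a real unit vector $v$, a number $t>0$ and a test $\mu$ with
$$\Re(\zeta\cdot\xi_0)<\frac st\log|\mu(e_{t\,\xi_0\cdot v})|.$$
This inequality persists near $\xi_0$, so finitely many triples $(v,t,\mu)$ serve for the whole unit sphere.

For $\xi=\varrho\xi_0$ with $\varrho>0$, let $T$ consist of $\lfloor s\varrho/t\rfloor$ copies of $T_{\mu,tv/\varrho}$. Its cost is at most $s$, and
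$$|\hat T(\xi)|\ge e^{-t|\zeta|/s}\,|e^{\zeta\cdot\xi}|.$$
Hence there is $C_0>1$ such that every $\xi\in\mathbb C^r$ satisfies $|e^{\zeta\cdot\xi}|<C_0|\hat T(\xi)|$ for some word of cost at most $s$.

By compactness, there is a finite set $\mathcal G$ of such words, including the identity, for which
$$|e^{\zeta\cdot\xi}|\le C_0\max_{T\in\mathcal G}|\hat T(\xi)|\quad\text{on }\bar\Delta_R.\tag{13}$$
Let $L_R\ge1$ bound their lengths.

**Step 2: from domination to an identity.** For $I\in\mathcal G^N$, let $G_I$ be the product of the corresponding symbols. Define
$$\|a\|_N=\inf\Big\{\sum_I\|a_I\|:\ a=\sum_{I\in\mathcal G^N}a_IG_I\Big\},$$
with $\|a\|_0=\|a\|$. Since $\mathcal G$ is finite and contains the identity, each $\|\cdot\|_N$ is an equivalent norm on $\mathcal P_R$. Also $\|aa'\|_{N+N'}\le\|a\|_N\|a'\|_{N'}$. The formal series $\sum_{N\ge0}a_N\mathsf t^N$ with $\sum_N\|a_N\|_N<\infty$ therefore form a commutative unital Banach algebra.

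A character of this algebra restricts on $\mathcal P_R$ to evaluation at some $\xi\in\bar\Delta_R$, and it sends $\mathsf t$ to some $t_0\in\mathbb C$. For $T\in\mathcal G$, the element $\hat T\mathsf t$ has norm at most $1$, so $|\hat T(\xi)t_0|\le1$. By (13), $|e^{\zeta\cdot\xi}t_0|\le C_0$.

Gelfand's formula says that $\lim_N\|x^N\|^{1/N}$ is the largest modulus of a character at $x$ [17, Chs. 10–11]. Applied to $x=e^{\zeta\cdot\xi}\mathsf t$, it gives $\|e^{N\zeta\cdot\xi}\|_N<(2C_0)^N$ for large $N$.

Finally, put $\xi=\lambda/N$. The function $G_I(\lambda/N)$ is the symbol of the product of the words in $I$ with every vector divided by $N$. This word has cost at most $s$ and length at most $NL_R$. ∎

### D.3 The continuation fills the region

Applied to translations, Lemma D.1 shows that each $f\in\mathcal F$ is real analytic on $\{|u|<b\}$.

Let $s^*$ be the supremum of those $s\le b$ for which the germs at $0$ extend to a locally uniformly bounded family on $\operatorname{int}(sK)$. Lemma D.1 gives $s^*>0$. By real analyticity, the extensions agree with $f$ on the open real ball of radius $s^*$. We prove that $s^*=b$.

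Fix $\zeta\in\operatorname{int}(s^*K)$. Choose $s<s'<s^*$ with $\zeta\in\operatorname{int}(sK)$, and let $U=\operatorname{int}(s'K)$. With $\delta$ from Lemma D.1, consider the normalized derivatives
$$g=g_\beta=(\delta/2)^{|\beta|}\,\partial^\beta f/\beta!\,.$$
For words $T$ of cost at most $s$, Cauchy's estimates give
$$\sup_{\Delta_{\delta/2}}|Tg|\le C_\varepsilon e^{\varepsilon|T|},\qquad \sup_U|g|\le Ce^{C_1|\beta|},\tag{14}$$
for some $C_1>0$. We will show that $g_\beta(\zeta)$ grows subexponentially in $|\beta|$.

**Step 1: truncating the frequencies.** Apply Lemma 2 with $Q=sK$, and set
$$g^m(u)=\mathbb E\big[A\,g(Z)\,e^{\Lambda\cdot u}\,\mathbf 1\{|\Lambda|\le m\}\big],\qquad E_m=Ce^{C_1|\beta|-\gamma m}.$$
By the bound on $A$ and by (10), every word of cost at most $s$ satisfies
$$|g(\zeta)-g^m(\zeta)|\le E_m,\qquad |Tg(u)-Tg^m(u)|\le E_m\quad\text{for }|u|\le\gamma .$$
Here $Tg$ is computed from the extension to $U$. It agrees with the function in (14) for small real $u$, and hence on their common domain.

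Let $\delta'=\min\{\delta/2,\ \gamma/\sqrt r,\ e^{-\gamma}\}$. We claim that, for every $\alpha$,
$$|\partial^\alpha Tg^m(0)|\le\big(C_\varepsilon e^{\varepsilon|T|}+E_m\big)\,(m/\delta')^{|\alpha|}.\tag{15}$$
For $|\alpha|\le m$, this is Cauchy's estimate on $\Delta_{\delta'}$, because $\alpha!\le m^{|\alpha|}$. For $|\alpha|>m$, differentiating under the expectation gives the bound $Ce^{C_1|\beta|}m^{|\alpha|}$. This is at most $E_m(m/\delta')^{|\alpha|}$, because $\delta'\le e^{-\gamma}$.

**Step 2: evaluating at $\zeta$.** Fix $R>0$, and take
$$\varepsilon=\frac1{L_R},\qquad N=\Big\lceil\frac{C_1|\beta|}{\gamma\delta'R}\Big\rceil,\qquad m=\delta'RN .$$
Then $E_m\le C$. For large $|\beta|$, the identity of Lemma D.2 holds at $\lambda=\Lambda$ whenever $|\Lambda|\le m$. Multiply it by $Ag(Z)\mathbf 1\{|\Lambda|\le m\}$ and take expectations:
$$g^m(\zeta)=\sum_{I,\alpha}a_{I,\alpha}\,N^{-|\alpha|}\,\partial^\alpha T_Ig^m(0).$$
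Since $m/\delta'=RN$ and $\varepsilon|T_I|\le N$, inequality (15) gives $|g_\beta(\zeta)|\le C_R(2eC_0)^N$. Consequently,
$$\limsup_{|\beta|\to\infty}\ \sup_{f\in\mathcal F}|g_\beta(\zeta)|^{1/|\beta|}\le(2eC_0)^{C_1/(\gamma\delta'R)} .$$
None of $C_0,C_1,\gamma,\delta'$ depends on $R$. Letting $R\to\infty$ shows that the left side is at most $1$. The Taylor series at $\zeta$ therefore converge on $\zeta+\Delta_{\delta/2}$, with local bounds that are uniform over $\mathcal F$.

**Step 3: gluing.** Step 2 applies to every $\zeta$ in the convex set $O=\operatorname{int}(s^*K)$, with the same $\delta$. Each Taylor sum agrees with $f$ on the intersection of its polydisc with $O$, since that intersection is convex.

If two of these polydiscs meet, both contain the midpoint of their centers, which lies in $O$. The two sums agree near that point, and hence on the whole overlap.

The family thus extends to $O+\Delta_{\delta/2}$, which contains $s''K$ for some $s''>s^*$. By the definition of $s^*$, this forces $s^*=b$. Letting $b\uparrow B$ shows that the loss extends inside $BK_\theta$. ∎

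## Appendix E. Proof of Proposition 6

Identify the mask $M$ with its set of missing coordinates. For functions $F_l$ and constants $c_l$, define
$$\hat F=\sum_{S\supset M}\frac{\Pi(S)}{\Pi(M)}\prod_{l\in M}c_l\prod_{l\in S\setminus M}\big(F_l(x_l)-c_l\big)\prod_{l\notin S}F_l(x_l).$$
By MAR, this depends only on observed entries.

The hypothesis gives $\Pi(S)\le(p/q)^{|S\setminus M|}\,\Pi(M)$ for $S\supset M$. In particular, masks of probability zero can be included in the expectation without changing it. Exchanging the sums over $M$ and $S$ gives
$$\mathbb E[\hat F\mid x,y]=\sum_S\Pi(S)\prod_lF_l(x_l)=\prod_lF_l(x_l).$$
The same ratio bound gives
$$|\hat F|\le\prod_l\max\Big\{|c_l|,\ |F_l(x_l)|+\frac pq|F_l(x_l)-c_l|\Big\}.$$

Take $F_l=e_{a_l}$ and $c_l=1$ for $l\ne j$. Take $F_j(x)=xe^{a_jx}$ and $c_j=0$. Then $\hat F$ is unbiased for $x_je^{\Lambda\cdot w^\top x}$, and $|\hat F|\le q^{-1}e^{B|\Lambda|/q}$.

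Apply Lemma 2 with $Q=BD$, and set
$$\hat g_j=\Re\big[Af_Y(Z)\hat F\big]\,\mathbf 1\{|\Lambda|\le m\}.$$
Its bias is at most $Ce^{-2\gamma m}$, and $|\hat g_j|\le Ce^{Bm/q}$. Choosing $m=\log\tau/(2\gamma+B/q)$ gives (5) with
$$\theta=\frac{2\gamma}{2\gamma+B/q}.$$

If the loss extends past the complex ball of radius $B/q$, take that ball as $Q$. Then $A\hat F$ is bounded, so no truncation is needed and $\theta=1$. In both cases, the SGD rate follows from Appendix B.3. ∎
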